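\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Energy-Optimal File Distribution with Equal Capacities: A Short Proof by Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verma, Rizzo, Fern\'andez Anta, Cuevas Rum\'in and Azcorra determined the least energy with which a server can distribute $\beta$ blocks to $n$ clients. In their setting time is slotted, the network is fully connected, all upload and download capacities are equal, switching is free, and power consumption may differ across hosts. We give a short proof of their theorem for all $n$ and $\beta$. A pipeline fills a diagonal band of the client--block array. The two corners left over are triangles of equal size, and pairwise swaps fill them in any order. Both the lower bound and the energy of this scheme follow by counting paths. The same count also verifies the three original algorithms.
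\end{abstract}

\section{Introduction}

A host that is switched on to download a block can upload another block at the same time. Peer-to-peer distribution can therefore use less energy than distribution by a server alone. Verma et al.\ \cite{source} found exactly how much can be saved when all capacities are equal and hosts switch on and off for free. Their main result (Theorems~2 and~3 of \cite{source}) is that the minimum energy for $n$ clients and $\beta$ blocks is
\begin{equation}
\label{eq:opt}
E^*=\beta\Big(\Delta_S+\sum_{i=0}^{n-1}\Delta_i\Big)+\max\{0,n-\beta\}\,\Delta_{\min}.
\end{equation}
Here $\Delta_S$ and $\Delta_i$ are the energies that the server and client $i$ spend in an active slot, and $\Delta_{\min}$ is the least of them.

The proof in \cite{source} assigns a cost to every block transfer and analyzes three algorithms, for $\beta=n$, $\beta>n$ and $\beta<n$. It takes eleven lemmas, five of them inductions that follow the state of the system from slot to slot.

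In this paper we show that little of this bookkeeping is needed. After the opening phases of those algorithms, the missing transfers can be matched in pairs, so that each pair is a swap between two clients who \emph{already hold} the two blocks. The swaps do not depend on one another, so there is no state to follow. Our contributions are these:
\begin{itemize}
\item We prove (\ref{eq:opt}), under the same assumptions as \cite{source}, from one counting identity and one scheme. The whole proof is in Appendices~A--C.
\item We use the same identity to verify the three algorithms of \cite{source}, which the original statement names.
\item As a by-product, we recover the energy bounds of \cite{source} for identical hosts whose download capacity is at least twice their upload capacity. We improve the upper bound when $n\ge3$ and $\beta\ge2n$.
\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:analysis} states the results. Section~\ref{sec:related} discusses earlier work and identifies the borrowed ideas. Section~\ref{sec:concl} concludes.

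\section{System Model and Assumptions}
\label{sec:model}

\subsection{Model and Problem}

We work in the uniform-capacity model of \cite{source}. There are a server $S$ and clients $H_0,\dots,H_{n-1}$, together called hosts, and a file of equal blocks $b_0,\dots,b_{\beta-1}$, with $n,\beta\ge1$. Initially $S$ holds all the blocks and the clients hold none.

In one time slot, each host may upload one block that it held before the slot to any one other host. In the same slot it may download up to $k$ blocks, where the integer $k\ge1$ is the ratio of download to upload capacity. Except in Theorem~\ref{thm:k}, we take $k=1$. We write $H\xrightarrow{j}H'$ when $H$ sends $b_j$ to $H'$. A \emph{scheme} is a finite sequence of slots after which every client holds every block.

A host is \emph{active} in a slot if it uploads or downloads. It then spends energy $\Delta_S\ge0$ if it is $S$, and $\Delta_i\ge0$ if it is $H_i$. Inactive hosts are off and spend nothing, and switching is free. The goal is to minimize the total energy $E(z)$ of a scheme $z$.

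We number the clients so that $\Delta_0\le\dots\le\Delta_{n-1}$. Let $H_{\min}\in\{S,H_0\}$ be a host that attains $\Delta_{\min}=\min\{\Delta_S,\Delta_0\}$.

\subsection{Costs}

A transfer is \emph{redundant} if its receiver already holds the block. Deleting it changes nobody's holdings and does not increase the energy. A scheme with no such transfer is \emph{irredundant}.

The transfers of a slot form a directed graph on its active hosts. All in-degrees and out-degrees are at most one, so each component is a path or a cycle. The \emph{paths of a scheme} are the path components of its slots, counted separately for each slot. For a path $\pi$, let $c(\pi)$ be the energy per slot of its first host.

\begin{lem}
\label{lem:cost}
For $k=1$, every irredundant scheme $z$ satisfies
\[
E(z)=\beta\sum_{i=0}^{n-1}\Delta_i+\sum_{\text{paths }\pi\text{ of }z}c(\pi).
\]
\end{lem}

Thus cycles cost nothing beyond the unavoidable downloads. The proof is in Appendix~A.

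\section{Theoretical Analysis}
\label{sec:analysis}

\subsection{Download Capacity = Upload Capacity}

Throughout, let
\[
m=\min\{n,\beta\},\qquad p=n-m,\qquad q=\beta-m.
\]
So $p=\max\{0,n-\beta\}$ counts surplus clients and $q$ counts surplus blocks. At least one of them is zero.

\subsubsection{Lower Bound}
Every block forces a path to start at the server, and every client forces a path to end at that client. This gives the following bound, proved in Appendix~B.

\begin{thm}[Verma et al.\ \cite{source}]
\label{thm:lower}
For $k=1$, every scheme $z$ satisfies $E(z)\ge E^*$.
\end{thm}

\subsubsection{Optimal Distribution Schemes}
Picture an $n\times\beta$ array in which cell $(x,y)$ is \emph{filled} when $H_x$ receives $b_y$. Algorithm~\ref{alg} fills the main diagonal and widens it to a band. It then fills the two remaining corners with swaps, each of which takes one cell from each corner (Fig.~\ref{fig}).

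\begin{algorithm}[t]
\caption{Optimal scheme for $k=1$ and all $n,\beta$}
\label{alg}
\small
Each displayed line is one slot.

\smallskip
\textbf{Seed.} For $i=0,\dots,m-1$:
\[
S\xrightarrow{i}H_i .
\]
\textbf{Pipeline.} For $t=1,\dots,q$:
\[
S\xrightarrow{t+n-1}H_{n-1}\xrightarrow{t+n-2}H_{n-2}\to\cdots\xrightarrow{t}H_0 .
\]
For $t=1,\dots,p$:
\[
H_{\min}\xrightarrow{0}H_t\xrightarrow{1}H_{t+1}\to\cdots\xrightarrow{\beta-1}H_{t+\beta-1}.
\]
\textbf{Swap.} For all $0\le i<j<m$, in any order:
\[
H_i\xrightarrow{i}H_{j+p}\xrightarrow{j+q}H_i .
\]
\end{algorithm}

\begin{figure}[t]
\centering
\small
\setlength{\arraycolsep}{4pt}
$\begin{array}{c|ccccc}
 &b_0&b_1&b_2&b_3&b_4\\ \hline
H_0&0&1&2&\mathbf A&\mathbf B\\
H_1&\mathbf A&0&1&2&\mathbf C\\
H_2&\mathbf B&\mathbf C&0&1&2
\end{array}
\qquad
\begin{array}{c|ccc}
 &b_0&b_1&b_2\\ \hline
H_0&0&\mathbf A&\mathbf B\\
H_1&1&0&\mathbf C\\
H_2&2&1&0\\
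H_3&\mathbf A&2&1\\
H_4&\mathbf B&\mathbf C&2
\end{array}$
\caption{Algorithm~\ref{alg} for $(n,\beta)=(3,5)$ and $(5,3)$. Seeds are marked $0$, and pipeline slot $t$ fills the cells marked $t$. Two cells with the same letter are filled by one swap.}
\label{fig}
\end{figure}

\begin{thm}
\label{thm:upper}
For $k=1$, Algorithm~\ref{alg} is a scheme with energy $E^*$. Hence the minimum energy is $E^*$.
\end{thm}

The proof is in Appendix~C.

\subsubsection{The Original Schemes}
Algorithm~\ref{alg} is not designed for speed, and it spends $\binom m2$ slots on swaps. Algorithms~1--3 of \cite{source} have the same Seed and Pipeline phases but end with $m-1$ other slots, which we call \emph{closing slots}. With client indices taken modulo $n$ and block indices modulo $\beta$, closing slot $t=1,\dots,m-1$ is as follows.
\begin{itemize}
\item If $\beta\ge n$ (their Algorithms~1 and~2), each $H_x$ receives $b_{x+q+t}$ from $H_{x+1}$.
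\item If $\beta<n$ (their Algorithm~3), each $b_y$ with $0\le y<\beta$ is sent to $H_{y-t}$. The sender is $H_{y-t+1}$ if $y<\beta-1$, and $H_{n-t}$ if $y=\beta-1$.
\end{itemize}

\begin{thm}[Verma et al.\ \cite{source}]
\label{thm:orig}
For $k=1$, these schedules are also schemes with energy $E^*$.
\end{thm}

This is not needed for (\ref{eq:opt}). We prove it in Appendix~D, so that the original statement is covered in full.

\subsection{Download Capacity $>$ Upload Capacity}

If $k\ge2$, a client can take a seed from the server during a swap. This yields the following by-product, proved in Appendix~E.

\begin{thm}
\label{thm:k}
Let $k\ge2$, and let every host spend the same energy $\Delta$ per active slot.
\begin{itemize}
\item Every scheme has energy at least $n(\beta+1)\Delta$. Algorithm~\ref{alg} attains this if $\beta\le n$.
\item If $\beta=an+r$ with integers $a\ge1$ and $0\le r<n$, some scheme has energy $(n(\beta+1)+r+a-1)\Delta$.
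\item If in addition $n\ge3$, some scheme has energy $(n(\beta+1)+r)\Delta$.
\end{itemize}
\end{thm}

The first two items are the bounds of Theorems~5 and~6 of \cite{source}. The third is optimal when $n$ divides $\beta$.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Energy of file distribution:}
Formula (\ref{eq:opt}) is due to Verma et al.\ \cite{source}, and so are several of our ingredients. These are the transfer graph, the Seed and Pipeline phases, and the array picture, which they use for $k>1$ along with the idea of seeding one batch of blocks while the previous batch circulates. Our lower bound for $k=1$ rests on their two counting observations, restated in terms of paths. What we add is the matching of the two corners by swaps for arbitrary $n$ and $\beta$, and the use of one path count for both bounds. The swaps remove the analysis of the closing slots, and the count removes the per-block costs and the summation of energy over slots.

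That work also has conference and journal versions \cite{nca,journal}. We have not seen their full texts, so our comparisons are with \cite{source}, and we claim no priority for the last item of Theorem~\ref{thm:k}. We know of no different proof of (\ref{eq:opt}). Sucevic, Andrew and Nguyen \cite{sucevic} study the total on-time of peers with unequal upload capacities. They treat very small networks exactly and propose heuristics for large ones.

\smallskip
\noindent\textbf{Completion time and barter:}
Pipelining blocks along a chain is a standard technique, and minimum-time dissemination is studied by Mundinger, Weber and Weiss \cite{mundinger}. Ganesan and Seshadri \cite{barter} consider completion time when clients upload only in exchange for data. As we recall it, their riffle pipeline gives each client its own block and lets every pair of clients trade. This is the case $n=\beta$ of Algorithm~\ref{alg}, and we credit that idea to them.

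\section{Conclusions}
\label{sec:concl}

With equal capacities and free switching, irredundant schemes differ in energy only through the first hosts of their paths. At least $\max\{n,\beta\}$ paths are necessary. That many suffice to fill a band of the client--block array, and swaps fill the rest. The argument depends on uniform capacities: the general problem is NP-hard \cite{source}, a separate result that we have not revisited.

\appendix

\subsection{Proof of Lemma~\ref{lem:cost}}

In an irredundant scheme each client downloads in exactly $\beta$ slots, and $S$ never downloads. This accounts for the first term. A host is active without downloading exactly when it is the first host of a path. This accounts for the second. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

We may assume that $z$ is irredundant. The server uploads every block at least once and never downloads, so at least $\beta$ paths start at $S$. A client has nothing to upload in the slot of its first download, so it ends a path in that slot. Hence there are at least $n$ paths.

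Set aside $\beta$ paths that start at $S$. At least $p$ paths remain, each with $c(\pi)\ge\Delta_{\min}$. Thus $\sum_\pi c(\pi)\ge\beta\Delta_S+p\Delta_{\min}$, and Lemma~\ref{lem:cost} gives $E(z)\ge E^*$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper} (Correctness and Optimality)}

Every Seed or Pipeline slot is one path (recall that $H_{\min}\in\{S,H_0\}$ and $t\ge1$), and every swap is a cycle of length two. So the capacities are respected.

\emph{The band.} The seeds fill the diagonal $y=x$. Pipeline slot $t$ fills the diagonal $y=x+t$ if $q>0$, and the diagonal $y=x-t$ if $p>0$. Its first sender holds the required block, since $S$ holds all blocks and $H_0$ holds $b_0$. Every other sender passes on its block from the preceding diagonal. These two phases therefore fill exactly the band
\[
-p\le y-x\le q .
\]

\emph{The corners.} Since $\beta=m+q$ and $n=m+p$, the cells above and below the band are, respectively,
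\[
(i,\,j+q)\quad\text{and}\quad(j+p,\,i),\qquad 0\le i<j<m .
\]
The swap for $i<j$ fills exactly these two cells. Its senders hold the required blocks, because $(i,i)$ and $(j+p,j+q)$ lie in the band. So every cell is filled exactly once, and we have an irredundant scheme.

\emph{The energy.} There are $m+q=\beta$ paths from $S$ and $p$ further paths from $H_{\min}$. By Lemma~\ref{lem:cost}, the energy is $E^*$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:orig} (Original Schemes)}

Each closing slot is a cycle. It passes through all the clients if $\beta\ge n$, and through $H_{\beta-1-t},H_{\beta-2-t},\dots,H_{-t}$ if $\beta<n$. The paths are thus those of Algorithm~\ref{alg}. By Lemma~\ref{lem:cost}, it remains to check that each cell is filled once and that the senders in closing slots hold their blocks.

Let $\beta\ge n$. Over the whole schedule, $H_x$ receives $b_x,b_{x+1},\dots,b_{x+\beta-1}$ in this order, so it gets each block once. Before closing slot $t$ it has the first $q+t$ of them. Hence for $x<n-1$ the sender $H_{x+1}$ holds $b_{x+q+t}$. For $x=n-1$ the required block is $b_{t-1}$, which $H_0$ holds.

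Let $\beta<n$. Block $b_y$ is delivered to $H_{y-\beta+1},\dots,H_{y+p}$. These are $n$ consecutive indices, so each client gets it once. Before closing slot $t$ it has reached $H_{y-t+1},\dots,H_{y+p}$. For $y<\beta-1$ the sender is the first client in this list. For $y=\beta-1$ the list is $H_{\beta-t},\dots,H_{n-1}$, which contains the sender $H_{n-t}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:k} (Bounds for $k\ge2$)}

There are at least $n\beta$ uploads, and a host makes at most one per slot. Each client is also active without uploading in the slot of its first download. So $E(z)\ge(n\beta+n)\Delta$, which equals $E^*$ when $\beta\le n$.

For $\beta=an+r$, split the file into $a-1$ batches of $n$ blocks and a last batch of $n+r$ blocks. Run Algorithm~\ref{alg} on the batches in turn. By Theorem~\ref{thm:upper}, this costs $(n+1)\beta\Delta$.

In any batch after the first, the seed transfer to $H_i$ can be moved into a swap of the preceding batch that involves $H_i$, provided that different seeds go to different swaps. Indeed, $S$ is otherwise inactive in that slot, and $H_i$ then downloads only two blocks. Each move saves $\Delta$, because $H_i$ was already active.

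The swaps between $H_0$ and $H_i$, for $1\le i<n$, accommodate $n-1$ seeds per batch. If $n\ge3$, the swaps between $H_i$ and $H_{(i+1)\bmod n}$ are distinct and accommodate all $n$. Subtracting $(a-1)(n-1)\Delta$ or $(a-1)n\Delta$ from $(n+1)\beta\Delta$ gives the two stated energies. \hfill$\blacksquare$

\end{document}
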